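# Continuous-Time Limits of Smooth Ambiguity with Unknown Drift and Volatility, with an Application to Singular Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker observes an arithmetic Brownian inventory flow every $h$ units of time and learns its drift and variance. She has recursive smooth ambiguity preferences with constant absolute ambiguity aversion $\alpha_h$. We determine the limit as $h\to0$ of her evaluation of bounded continuous costs, for every scaling of $\alpha_h$. The prior on the variance is any law with compact support in $(0,\infty)$. The prior on the drift is either bounded and continuous in the variance or, if $\alpha_h=O(1/h)$, Gaussian. There are three critical scales: $1$, $1/h$ and $1/h^2$. At the Hansen–Sargent scale $\gamma/h$ with known variance, we prove convergence to the criterion used in the literature. With unknown variance a new criterion appears. Although quadratic variation reveals the variance instantly, the worst-case model can suspend learning across any gap in the support of the prior, until a stopping time of its choice. This costs $\kappa/\gamma$ per unit of time, where $\kappa$ has explicit bounds and tends to $1$ as the gap closes. The scale $1/h^2$ gives volatility ambiguity penalised by likelihood, and larger scales give a $G$-expectation. When $\alpha_h\to\infty$ and holding costs are convex and Lipschitz, the optimal inventory cost converges to the value of the corresponding singular control problem.

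*Keywords:* Smooth Ambiguity, Bayesian Learning, Volatility Ambiguity, Continuous-Time Limit, Singular Control, Inventory Model

## 1 Introduction

This paper determines what becomes of smooth ambiguity when an inventory is reviewed more and more often. A decision maker (DM) observes the net inflow of stock every $h$ units of time. She knows that it is an arithmetic Brownian motion, and she learns its drift and variance by Bayes' rule. She evaluates costs with the recursive model of Klibanoff et al. (2005, 2009), using a constant coefficient $\alpha_h$ of absolute ambiguity aversion.

The continuous-time limit of this model is known to be delicate. Skiadas (2013) showed that, for fixed preferences, the adjustment for an ambiguous Brownian drift disappears. Gindrat and Lefoll (2011) and Hansen and Sargent (2011) restored it by letting ambiguity aversion grow as the period shrinks. Hansen and Miao (2018, 2022) developed the scaling $\alpha_h=\gamma/h$ further, while Suzuki (2018) changed the preferences instead. Archankul and Thijssen (2025) combined this scaling with a Gaussian prior to formulate singular inventory control under smooth ambiguity. An ambiguity-neutral problem with a two-point prior had been solved by Federico et al. (2023).

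Two questions remain. First, the derivations of the Hansen–Sargent criterion rest on one-period expansions. We know of no proof that the discrete-time values converge when the DM learns, with or without singular control. Second, these derivations take the volatility as known. This looks harmless, since quadratic variation reveals a constant volatility at once. Ambiguous volatility has instead been modelled by maxmin preferences, under which it may change at every instant (Epstein and Ji, 2013).

We answer both questions. Under Assumptions 1 and 2 below, which allow a Gaussian drift prior in the first four rows, Theorems 1 and 2 give the following limits.

| Scale | Drift | Variance |
|---|---|---|
| $\alpha_h\to0$ | Bayesian | Bayesian |
| $\alpha_h\to\alpha\in(0,\infty)$ | Bayesian | premium charged at time zero |
| $1\ll\alpha_h\ll1/h$ | Bayesian | worst constant |
| $\alpha_h\sim\gamma/h$ | Hansen–Sargent | worst constant, or learning suspended at cost $\kappa/\gamma$ |
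| $1/h\ll\alpha_h\ll1/h^2$ | maxmin | worst constant, or learning suspended at no cost |
| $\alpha_h\sim\beta/h^2$ | maxmin | worst process, penalised by likelihood |
| $\alpha_h\gg1/h^2$ | maxmin | maxmin ($G$-expectation) |

Theorem 3 shows that, in the last five rows, the optimal inventory costs converge as well, provided the holding cost is convex and Lipschitz.

The main new effect is in the fourth row. Suppose that the DM entertains two variances $v^-<v^+$. Her worst-case model can alternate between them so that the posterior odds stay of order one for $1/h$ periods. Meanwhile the flow has the variance
$$v^*=\frac{\log(v^+/v^-)}{1/v^--1/v^+},\tag{1.1}$$
to which her prior gives no weight. At a stopping time, the model settles on whichever of $v^-$ and $v^+$ is then worse for her. Thus an optimal stopping problem appears inside the preferences.

The closest limit theorems are those for iterated risk measures and nonlinear expectations by Stadje (2010), Dolinsky et al. (2012), Backhoff-Veraguas et al. (2020), Blessing and Kupper (2022) and Nendel et al. (2025). They do not involve a posterior that moves by order one in every period, which is the main difficulty here. We use the weak convergence method of Dupuis and Ellis (1997), and occupation measures as in Borkar (1988). That a posterior can oscillate between equally well-fitting models goes back to Berk (1966). The penalty found at scale $1/h^2$ is a time integral of the likelihood divergence that Cohen (2016) proposed for static decisions.

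Section 2 sets out the model and Section 3 the DM's problem. Section 4 studies the cost of suspending learning. Section 5 proves the limit theorems, and Section 6 extends them to singular control. Section 7 gives comparative statics and Section 8 concludes.

## 2 Model formulation

Fix $T<\infty$ and let $h=T/N$ and $t_k=kh$. The cumulative net inflow $Y^h_k$ starts at zero. Given $(\theta,v)$, its increments are independent with law $\mathsf N(\theta h,vh)$. Put
$$x_k=\frac{Y^h_{k+1}-Y^h_k}{\sqrt h},\qquad Q^h_k=h\sum_{j<k}x_j^2,\qquad r_k=\frac{Q^h_k}{t_k}.$$
By linear interpolation, $(Y^h,Q^h)$ takes values in $\Omega=C([0,T];\mathbb R^2)$. We write $\|\cdot\|$ for the supremum norm and $H(\cdot\,|\,\cdot)$ for relative entropy. Constants $C$ may change from line to line and do not depend on $h$.

The DM's prior is $\pi(d\theta,dv)=\nu_v(d\theta)\mu(dv)$.

**Assumption 1.** The support $K$ of $\mu$ is a compact subset of $(0,\infty)$, and one of the following holds.

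- **(B)** The map $v\mapsto\nu_v$ is weakly continuous on $K$. The extreme points $\underline\theta(v)\le\overline\theta(v)$ of the support of $\nu_v$ are finite and continuous in $v$.
- **(G)** $\nu_v=\mathsf N(m_0,S_0)$ for all $v$, with $S_0>0$.

Case (B) includes all finitely supported priors and all compactly supported product priors. Define
$$\Lambda_v(t,y)=\log\int e^{(\theta y-\theta^2t/2)/v}\nu_v(d\theta),\qquad \nu_v^{t,y}(d\theta)=e^{(\theta y-\theta^2t/2)/v-\Lambda_v(t,y)}\nu_v(d\theta).$$
Let $m_v(t,y)$ be the mean of $\nu_v^{t,y}$, and let $g_v(t,y,z)=\log\int e^{z\theta}d\nu_v^{t,y}$. These functions are jointly continuous, and $\partial_zg_v=m_v(t,y+vz)$. In both cases there is $c_0>0$ such that
$$\operatorname{Var}\nu_v^{t,y}\le C,\qquad \log\int e^{c_0\theta^2}d\nu_v^{t,y}\le C(1+y^2).\tag{2.1}$$
In particular, $m_v$ is uniformly Lipschitz in $y$.

The lack of fit of a variance $v$ is measured by
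$$D(t,Q,v)=\tfrac12\Big(t\log v+\frac Qv\Big)-\min_{w\in K}\tfrac12\Big(t\log w+\frac Qw\Big).$$
By Bayes' rule, the posterior at $t_k$ is $\pi_k=\nu_v^{t_k,Y^h_k}(d\theta)\mu_k(dv)$, where
$$\mu_k(dv)\propto\exp\big(-D(t_k,Q^h_k,v)/h+\Lambda_v(t_k,Y^h_k)\big)\mu(dv).\tag{2.2}$$
Note that $D(t_k,Q^h_k,v)/h=kD(1,r_k,v)$.

Let $B_\eta(v)=(v-\eta,v+\eta)$. Compactness gives $\inf_{v\in K}\mu(B_\eta(v))>0$, so Laplace's method applies uniformly to (2.2). In particular, uniformly in $\lambda\in\mathcal P(K)$ and in bounded $(Y^h_k,Q^h_k)$,
$$hH(\lambda|\mu_k)=hH(\lambda|\mu)+\int D(t_k,Q^h_k,v)\lambda(dv)+o(1).\tag{2.3}$$

## 3 Optimisation problem under ambiguity

Let $\rho\ge0$ be the discount rate and let $\alpha_h>0$. Let $\xi$ be a total discounted cost, a Borel function of the observations with $|\xi|\le C(1+\|Y^h\|)$. Its evaluation is $\mathcal E^h[\xi]=U_0$, where $U_N=\xi$ and
$$U_k=\frac{e^{-\rho t_k}}{\alpha_h}\log\int\exp\Big(\alpha_he^{\rho t_k}\,\mathsf E_{\theta,v}\big[U_{k+1}\mid Y^h_0,\dots,Y^h_k\big]\Big)\pi_k(d\theta,dv).\tag{3.1}$$
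This is the recursion of Klibanoff et al. (2009), written in time-zero money.

**Assumption 2.** The limits $\alpha=\lim\alpha_h$, $\gamma=\lim h\alpha_h$ and $\beta=\lim h^2\alpha_h$ exist in $[0,\infty]$. In case (G), $\gamma<\infty$.

Assumptions 1 and 2 are in force throughout.

A discrete *policy* is a bounded sequence $(A_k)_{k<N}$ of cumulative adjustments, adapted to $Y^h$, with $A_{-1}=0$. Let $X_0$ be the initial stock, $f$ the holding cost, and $\ell,u>0$ the unit costs of raising and lowering the stock. With $\Delta A_k=A_k-A_{k-1}$, the DM's value is
$$V^h=\inf_A\mathcal E^h[\xi^h_A],\qquad \xi^h_A=\sum_{k<N}e^{-\rho t_k}\Big(hf(X_0+Y^h_k+A_k)+\ell(\Delta A_k)^++u(\Delta A_k)^-\Big).$$

We study (3.1) through an adversary, called *nature*. A *strategy* $q$ consists of a filtration $(\mathscr G_k)$ and $\mathscr G_k$-measurable laws $q_k$ on $\mathbb R\times K$. The triple $(\theta_k,v_k,\varepsilon_k)$ is $\mathscr G_{k+1}$-measurable with conditional law $q_k\otimes\mathsf N(0,1)$, and the data are
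$$x_k=\theta_k\sqrt h+\sqrt{v_k}\,\varepsilon_k.$$
The DM computes $\pi_k$ from these data by (2.2). Nature's *penalty* is
$$\mathcal I^h(q)=\frac1{\alpha_h}\mathsf E\sum_{k<N}e^{-\rho t_k}H(q_k|\pi_k).$$
If $\lambda^h_k$ denotes the $v$-marginal of $q_k$, the chain rule gives
$$H(q_k|\pi_k)=H(\lambda^h_k|\mu_k)+\int H\big(q_k(\cdot|v)\,\big|\,\nu_v^{t_k,Y^h_k}\big)\lambda^h_k(dv).\tag{3.2}$$
We call these two terms the *variance entropy* and the *drift entropy*.

**Lemma 1 (Dual Representation).** *Every strategy with finite penalty satisfies*
$$\mathsf E\|Y^h\|^2+h\,\mathsf E\sum_{k<N}\theta_k^2\le C\big(1+\mathcal I^h(q)\big),\tag{3.3}$$
*and $\mathcal E^h[\xi]=\max_q\{\mathsf E\xi-\mathcal I^h(q)\}$ over such strategies.*

**Proof of Lemma 1.** The Gibbs formula $\log\int e^\Phi d\pi_k=\max_{q_k}\{\int\Phi\,dq_k-H(q_k|\pi_k)\}$ and (2.1) give
$$\int\theta^2dq_k\le C\big(1+|Y^h_k|^2+H(q_k|\pi_k)\big).\tag{3.4}$$
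In case (G), $h\alpha_h$ is bounded, so (3.3) follows from the inequalities of Doob and Gronwall. In case (B), $\theta_k$ is bounded and (3.3) is immediate.

Backward induction gives $|U_k|\le C_h(1+\max_{j\le k}|Y^h_j|)$, with $C_h$ depending on $h$. By the Gibbs formula, the process
$$U_k-\alpha_h^{-1}\sum_{j<k}e^{-\rho t_j}H(q_j|\pi_j)$$
is a supermartingale, and it is a martingale when each $q_k$ is the maximiser. The maximiser satisfies
$$H(q_k|\pi_k)\le C_h\Big(1+\max_{j\le k}|Y^h_j|+\int|\theta|\,dq_k\Big).$$
Its penalty is therefore finite, by (3.4) and induction on $k$. ∎

## 4 The cost of suspending learning

A *gap* is a bounded component $(v^-,v^+)$ of $\mathbb R\setminus K$. Fix one, define $v^*$ by (1.1), and put $a=\frac12(1/v^--1/v^+)$. The log-likelihood ratio of $\mathsf N(0,v^+)$ to $\mathsf N(0,v^-)$ at $x$ is $a(x^2-v^*)$. For a standard normal $\varepsilon$, let
$$Z^\pm=a(v^\pm\varepsilon^2-v^*),\qquad d^\pm=\pm\mathsf EZ^\pm>0,\qquad \underline d=d^+\wedge d^-,\qquad \overline d=d^+\vee d^-.$$

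The *ideal chain* describes the posterior log-odds when only $v^-$ and $v^+$ are possible and there is no drift. In state $l$, nature chooses $p\in[0,1]$. The chain then moves by an independent copy of $Z^+$ with probability $p$, and of $Z^-$ otherwise. Let $P_p$ be the transition operator and $d(p)=pd^+-(1-p)d^-$ the mean step. The entropy cost of the step is
$$c(l,p)=p\log p+(1-p)\log(1-p)-pl+\log(1+e^l).$$
We have $0\le c\le|l|+1$ and $|\partial_lc|\le1$. Moreover, $c+1\ge(1-p)l$ for $l>0$ and $c+1\ge p|l|$ for $l<0$. Hence
$$\operatorname{sgn}(l)\,d(p)\ge\underline d-C\,\frac{1+c(l,p)}{|l|}.\tag{4.1}$$

**Definition 1.** A finite measure $\omega$ on $\mathbb R\times[0,1]$ is *stationary* if $\int(P_p\psi(l)-\psi(l))\,d\omega=0$ for all $\psi\in C^1_c(\mathbb R)$. The *cost of suspending learning* is
$$\kappa=\inf\Big\{\int c\,d\omega:\ \omega\text{ is a stationary probability measure}\Big\}.$$

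This number depends only on $v^+/v^-$. Put $p^*=d^-/(d^++d^-)$, so that $d(p^*)=0$ and $p^*v^++(1-p^*)v^-=v^*$.

**Lemma 2 (Bounds).** *Let $\Sigma=p^*\mathsf E(Z^+)^2+(1-p^*)\mathsf E(Z^-)^2$. Then*
$$\frac{\Sigma}{2\overline d}\le\kappa\le\frac{\Sigma}{2\underline d}.$$
*In particular $0<\kappa<\infty$, and $\kappa\to1$ as $v^+/v^-\to1$. Every stationary probability measure of finite cost satisfies $\int|l|\,d\omega<\infty$.*

**Proof of Lemma 2.** Let $(L,p)$ have a stationary law of finite cost, and let $L'$ be the next state. Since $L$ and $L'$ have the same law, $\psi(L')-\psi(L)$ has mean zero whenever it is integrable, as one sees by truncating $\psi$. Take the convex function with $\psi'(l)=(l\wedge n)\vee(-n)$. By (4.1),
$$0\ge\mathsf E[\psi'(L)d(p)]\ge\underline d\,\mathsf E[|L|\wedge n]-C\big(1+\mathsf Ec(L,p)\big).$$
Hence $\mathsf E|L|<\infty$, and we may take $\psi=l$ and $\psi=l^2$. Writing $\bar p=p-p^*$ and $\bar l=L-\log\frac{p^*}{1-p^*}$, we obtain
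$$\mathsf E\bar p=0,\qquad \mathsf E[-\bar p\,\bar l]=\frac{\Sigma}{2(d^++d^-)}.\tag{4.2}$$

Let $\Psi$ be the cumulant generating function of a centred Bernoulli$(p^*)$ variable $W$, and let $\Psi^*$ be its convex conjugate. Then
$$c(L,p)=\Psi^*(\bar p)+\Psi(\bar l)-\bar p\,\bar l.$$
Put $\varrho=\underline d/\overline d$. The variable $-\varrho W$ is centred and lies between the two values of $W$. By convexity, $\Psi(-\varrho y)\le\Psi(y)$ for all $y$. It follows that $\Psi^*(\bar p)\ge-\varrho\bar p\,\bar l-\Psi(\bar l)$, so $c\ge-(1+\varrho)\bar p\,\bar l$. With (4.2), this is the lower bound.

For the upper bound, use the feedback $\bar p=\Psi'(-\bar l/\varrho)$. Then
$$\Psi^*(\bar p)=-\bar p\,\bar l/\varrho-\Psi(-\bar l/\varrho)\le-\bar p\,\bar l/\varrho-\Psi(\bar l),$$
so $c\le-(1+1/\varrho)\bar p\,\bar l$. The resulting chain is Feller, and the mean increment of $l^2$ is at most $C-\underline d|l|$. Its time averages therefore have a stationary limit point with finite first moment, to which (4.2) applies.

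Finally, if $v^+/v^-=1+\eta$ and $\eta\to0$, then $d^\pm\sim\eta^2/4$ and $\Sigma\sim\eta^2/2$. ∎

We need to attain $\kappa$ in a way that tolerates perturbations. A *move* from $l$ is an adapted choice of controls for the ideal chain started at $l$, together with a stopping time $\sigma\ge1$.

**Lemma 3 (Moves).** *For each $\delta\in(0,1)$ there are $\bar n,l_1<\infty$ and moves with $\sigma\le\bar n$, measurable in $l$, such that*
$$\mathsf E_l\Big[\sum_{k<\sigma}\big(c(L_k,p_k)-\kappa-\delta\big)+\frac2{\underline d}\big(L_\sigma^2-l^2\big)\Big]\le-(1+|l|).\tag{4.3}$$
*For $|l|>l_1$ the move is a single step with $p=\mathbf 1_{\{l<0\}}$.*

**Proof of Lemma 3.** For that single step, the left side of (4.3) is at most $C-3|l|$. This determines $l_1$.

Choose a stationary probability measure $\omega$ with cost below $\kappa+\delta/4$. Since $c$ is convex and $P_p$ is affine in $p$, we may assume that $p$ is a Borel function of $l$.

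For the associated stationary chain, put $\Delta_n=|L_n-L_0|$. By Lemma 2 these variables are uniformly integrable. Also $\Delta_n\le C_1\sum_{k<n}(1+\varepsilon_k^2)$ for some $C_1$. Hence
$$\frac{\mathsf E\Delta_n^2}{n}\le\mathsf E\Big[\Delta_n\Big(\frac{\Delta_n}n\wedge3C_1\Big)\Big]+\mathsf E\big[\Delta_n^2;\Delta_n>3C_1n\big]\to0.$$
Choose $l_2$ with $\omega(|l|\le l_2)$ close enough to one. For every large $n$ there is then a point $l^n\in[-l_2,l_2]$ with
$$\mathsf E_{l^n}\Big[\sum_{k<n}c(L_k,p_k)+\frac4{\underline d}(L_n-l^n)^2\Big]\le n(\kappa+\delta/2).$$

Now let $|l|\le l_1$. First take $n_1$ steps with $p=0$, where $n_1av^*>l_1+l_2+1$. Their sum has a positive continuous density on $(-n_1av^*,\infty)$. So the chain ends within $\delta/4$ of $l^n$ with probability at least some $\eta>0$, independent of $l$ and $n$.

If it does not, stop. If it does, use for $n$ further steps the controls of the feedback chain started at $l^n$ and driven by the same increments. Since $|\partial_lc|\le1$, the left side of (4.3) is at most $C-\eta n\delta/4$, with $C$ independent of $n$. Take $n$ large. ∎

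We now compare the ideal chain with the true posterior. Let $K^-=K\cap(0,v^-]$ and $K^+=K\cap[v^+,\infty)$. Put
$$\mu_k^\pm=\mu_k(\cdot\,|K^\pm),\qquad L^h_k=\log\frac{\mu_k(K^+)}{\mu_k(K^-)}.$$
Given a strategy, let $Z_k=a(v^\pm\varepsilon_k^2-v^*)$ when $v_k\in K^\pm$.

**Lemma 4 (Posterior Odds).** *Fix $R<\infty$. The following hold uniformly on $\{|Y^h_k|\le R\}$.*

*(a) $L^h_{k+1}-L^h_k=\zeta_k(x_k)$, where the function $\zeta_k$ is known at $t_k$ and $|\zeta_k(x)|\le C(1+x^2)$.*

*(b) $L^h_k$ is increasing in $r_k$. As $k\to\infty$, uniformly in $h\le T/k$ and $r_k\in[v^-,v^+]$,*
$$L^h_k/k-a(r_k-v^*)\to0,\qquad \mu_k^\pm\to\delta_{v^\pm},\qquad \zeta_k(x)\to a(x^2-v^*)\ \text{locally uniformly in }x.$$

*(c) If $\lambda^h_k=\mu_k^\pm$ and $\int\theta^2dq_k$ is uniformly bounded, then $\pm\mathsf E[L^h_{k+1}-L^h_k\mid\mathscr G_k]\ge c_1>0$ for all small $h$ and all $k$.*

**Proof of Lemma 4.** Let $\mathsf n_v$ be the $\mathsf N(0,v)$ density. Bayes' rule gives $\zeta_k=\log(\varphi_k^+/\varphi_k^-)$, where
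$$\varphi_k^\pm(x)=\iint\mathsf n_v(x-\theta\sqrt h)\,\nu_v^{t_k,Y^h_k}(d\theta)\,\mu_k^\pm(dv).$$
These densities are bounded above, and Jensen's inequality gives $\log\varphi_k^\pm(x)\ge-C(1+x^2)$. This proves (a). Also, $\varphi_k^\pm-\bar\varphi_k^\pm\to0$ uniformly as $h\to0$, where $\bar\varphi_k^\pm=\int\mathsf n_v\,d\mu_k^\pm$.

By (2.2),
$$\frac{\partial L^h_k}{\partial r_k}=\frac k2\Big(\int v^{-1}d\mu_k^--\int v^{-1}d\mu_k^+\Big)>0.$$
For $r\in[v^-,v^+]$, the unique minimiser of $\log v+r/v$ on $K^\pm$ is $v^\pm$. Laplace's method now gives (b).

By the domination in (a), the quantity in (c) equals $H(\bar\varphi_k^\pm|\bar\varphi_k^\mp)+o(1)$. The masses that $\bar\varphi_k^-$ and $\bar\varphi_k^+$ give to $[-1,1]$ differ by at least $\int_{-1}^1(\mathsf n_{v^-}-\mathsf n_{v^+})\,dx>0$. Pinsker's inequality proves (c). ∎

## 5 The continuous-time limit

Let $(Y,Q)$ be the coordinate process on $\Omega$.

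**Definition 2.** A *scenario* is a law $\mathsf P$ on $\Omega$ together with processes $b_t\in\mathbb R$ and $\lambda_t\in\mathcal P(K)$, progressive for the usual augmentation $(\mathscr F_t)$ of the coordinate filtration. We require that $\mathsf E\int_0^Tb_t^2dt<\infty$, and that $M=Y-\int_0^\cdot b_t\,dt$ is a martingale with $M_0=0$ and
$$\langle M\rangle_t=Q_t=\int_0^t\!\int v\,\lambda_s(dv)\,ds.$$

Let $G(t,y,\lambda,b)=\sup_z\{bz-\int g_v(t,y,z)\lambda(dv)\}\ge0$. With each scenario we associate
$$\mathcal D=\mathsf E\int_0^Te^{-\rho t}\int D(t,Q_t,v)\,\lambda_t(dv)\,dt,$$
$$\mathcal H=\mathsf E\int_0^Te^{-\rho t}\Big(G(t,Y_t,\lambda_t,b_t)+\sum_{\text{gaps}}\kappa\,\mathbf 1_{\{Q_t=v^*t\}}\Big)dt,$$
where each gap carries its own $\kappa$ and $v^*$. In case (B) we also use the constraint
$$\int\underline\theta\,d\lambda_t\le b_t\le\int\overline\theta\,d\lambda_t\quad\text{a.e.}\tag{5.1}$$

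Scenarios with $\mathcal D=0$ change their variance at most once.

**Lemma 5 (One Switch).** *If $\mathcal D=0$, there are a stopping time $\tau\le T$ and an $\mathscr F_\tau$-measurable $\bar v\in K$ such that $\lambda_t=\delta_{\bar v}$ for a.e. $t>\tau$. On $\{\tau>0\}$ there is an $\mathscr F_0$-measurable gap such that $\bar v\in\{v^-,v^+\}$ and*
$$\lambda_t=p^*\delta_{v^+}+(1-p^*)\delta_{v^-}\quad\text{for a.e. }t<\tau.$$

**Proof of Lemma 5.** Put $r(t)=Q_t/t$, so that $t\dot r=\dot Q-r$. For a.e. $t$, the measure $\lambda_t$ is carried by the minimisers of $\log v+r(t)/v$ over $K$. If $r\in K$, the minimiser is $r$. Within a gap it is $v^-$ on $(v^-,v^*)$ and $v^+$ on $(v^*,v^+)$, and both are minimisers at $v^*$.

In each of these open half-gaps, $r(t)=v^\pm+C'/t$ with $C'\ne0$. So $r$ never leaves a half-gap. It can enter one only at a positive time, and only from $v^*$. Let $\tau$ be the entrance time, with $\tau=T$ if there is none.

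Before $\tau$ we have $\dot r=0$ a.e. On $\{r\in K\}$ this follows from the equation, and the remaining times lie in countably many level sets of $r$. Thus $r$ is constant on $(0,\tau]$.

If the constant lies in $K$, call it $\bar v$ and reset $\tau=0$. Otherwise it is some $v^*$, and the weight $p^*$ is forced by $\dot Q=v^*$. In that case $\bar v$ is the slope of $Q$ after $\tau$, with $\bar v=v^+$ if $\tau=T$. Measurability follows from right-continuity of the filtration. ∎

When $\alpha=\infty$ there are five regimes.

| Regime | Scale | Admissible scenarios | Penalty |
|---|---|---|---|
| I | $\gamma=0$ | $\mathcal D=\mathcal H=0$ | $0$ |
| II | $0<\gamma<\infty$ | $\mathcal D=0$ | $\mathcal H/\gamma$ |
| III | $\gamma=\infty$, $\beta=0$ | $\mathcal D=0$ and (5.1) | $0$ |
| IV | $0<\beta<\infty$ | (5.1) | $\mathcal D/\beta$ |
| V | $\beta=\infty$ | (5.1) | $0$ |

Let $\mathcal I(\mathsf P)$ be the infimum of the penalty over admissible scenarios with law $\mathsf P$, with $\inf\emptyset=\infty$.

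**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha=\infty$. For every continuous $\xi:\Omega\to\mathbb R$ with $|\xi|\le C(1+\|Y\|)$,*
$$\lim_{h\to0}\mathcal E^h\big[\xi(Y^h,Q^h)\big]=\mathcal E[\xi]:=\max_{\mathcal I(\mathsf P)<\infty}\big\{\mathsf E^{\mathsf P}\xi-\mathcal I(\mathsf P)\big\}.$$

Let $\mathsf P_v$ be the law of $(\theta t+\sqrt vW_t,\,vt)_{t\le T}$, where $W$ is a Brownian motion independent of $\theta\sim\nu_v$. In regime I we have $\tau=0$, because $\kappa>0$, and $b_t=m_{\bar v}(t,Y_t)$. This is the filtering equation for $\mathsf P_{\bar v}$, and its drift is Lipschitz. The admissible laws are therefore the mixtures of the $\mathsf P_v$, and $\mathcal E[\xi]=\max_{v\in K}\mathsf E^{\mathsf P_v}\xi$.

In regime II, Lemma 5 shows that nature pays $(\kappa/\gamma)\int_0^\tau e^{-\rho t}dt$ to postpone its choice of $\bar v$ until $\tau$.

The proof of Theorem 1 rests on two propositions.

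**Proposition 1 (Lower Bound on Penalties).** *Let $\alpha=\infty$, and let the strategies $q^h$ have bounded penalties. Then the laws of $(Y^h,Q^h)$ are tight. Along any subsequence on which they converge to some $\mathsf P$, we have $\mathcal I(\mathsf P)\le\liminf\mathcal I^h(q^h)$.*

**Proof of Proposition 1.** We may assume that the penalties converge, and pass to further subsequences freely.

**Step 1: the limit scenario.** By (3.3) and Doob's inequality,
$$\mathsf E\max_k\Big|Q^h_k-h\sum_{j<k}v_j\Big|\to0,\qquad h\,\mathsf E\max_kx_k^2\to0.\tag{5.2}$$
Put $B^h_k=h\sum_{j<k}\theta_j$ and $\Xi^h=h\sum_k\delta_{(t_k,v_k)}$. The derivatives of the interpolated $B^h$ are bounded in $L^2$. The martingale $Y^h-B^h$ has conditionally Gaussian increments with variance at most $Ch$. Hence $(Y^h,Q^h,B^h,\Xi^h)$ is tight.

In any limit, $B=\int\tilde b\,dt$ with $\tilde b\in L^2$, and $\Xi=dt\,\tilde\lambda_t(dv)$. Moreover, $Y-B$ is a martingale with quadratic variation $Q=\iint v\,d\tilde\lambda_t\,dt$. The optional projections $(b,\lambda)$ of $(\tilde b,\tilde\lambda)$ on the filtration of $(Y,Q)$ define a scenario. In case (B), the bounds $\underline\theta(v_k)\le\theta_k\le\overline\theta(v_k)$ give (5.1).

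**Step 2: the terms $D$ and $G$.** By (2.3), localisation and nonnegativity,
$$\liminf h^2\,\mathsf E\sum_ke^{-\rho t_k}H(\lambda^h_k|\mu_k)\ge\mathcal D.$$
This gives $\mathcal D=0$ when $\beta=0$, and it settles regimes III–V.

From now on let $\gamma<\infty$, so that $h\,\mathsf E\sum_kH(q_k|\pi_k)\le C$. Let $z$ be a bounded, continuous, nonanticipative function of time and the path. By the Gibbs formula, the drift entropy is at least
$$\mathsf E\big[z_{t_k}\theta_k-g_{v_k}(t_k,Y^h_k,z_{t_k})\mid\mathscr G_k\big].$$
Multiply by $he^{-\rho t_k}$, sum, and take expectations. By (3.3) the result converges to
$$\mathsf E\int_0^Te^{-\rho t}\Big(z_tb_t-\int g_v(t,Y_t,z_t)\,\lambda_t(dv)\Big)dt.$$
Every bounded progressive process is a bounded a.e. limit of such $z$. Taking the supremum over $z$ therefore gives the $G$ term of $\mathcal H$.

**Step 3: the term $\kappa$.** Fix a gap and $\delta,R>0$, and let $0<\eta<\delta\min(v^*-v^-,v^+-v^*)$. Put $k_0=\lceil\delta/h\rceil$. Let $\sigma$ be the first $k\ge k_0$ at which $|Y^h_k|\ge R$, or $|Q^h_k-v^*t_k|\ge\eta$, or $k=N$.

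Write $\sum'$ for the sum over $k_0\le k<\sigma$. For these $k$, the value $r_k$ lies in the gap, so different gaps use different periods. With $p_k=\lambda^h_k(K^+)$, define
$$\omega^h=h\,\mathsf E\sum{}'e^{-\rho t_k}\delta_{(L^h_k,p_k)},$$
and let $\omega$ be a vague limit. We shall use $H(\lambda^h_k|\mu_k)\ge c(L^h_k,p_k)$.

By (2.3), $h\,\mathsf E\sum'D(t_k,Q^h_k,v_k)\to0$. So the distance from $v_k$ to $\{v^-,v^+\}$ tends to zero in the finite measure $h\,\mathsf E\sum'$. Lemma 4(a,b) and (3.3) then give
$$h\,\mathsf E\sum{}'\big|L^h_{k+1}-L^h_k-Z_k\big|\to0.\tag{5.3}$$
For $\psi\in C_c^1$, summation by parts gives
$$h\,\mathsf E\sum{}'e^{-\rho t_k}\big(\psi(L^h_{k+1})-\psi(L^h_k)\big)=O(h).$$
The function $P_p\psi-\psi$ is continuous and vanishes at infinity. By (5.3), $\omega$ is stationary.

It remains to bound the mass that escapes to infinity. The function $\psi(l)=(|l|-n)^+$ is convex, so
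$$\psi(L^h_{k+1})-\psi(L^h_k)\ge\mathbf 1_{\{|L^h_k|>n\}}\operatorname{sgn}(L^h_k)\,(L^h_{k+1}-L^h_k).$$
Summing, and using (4.1) and (5.3), we obtain
$$\underline d\,h\,\mathsf E\sum{}'\mathbf 1_{\{|L^h_k|>n\}}\le h\,\mathsf E\big[|L^h_\sigma|;\sigma>k_0\big]+\frac Cn+o(1)\le a\eta+\frac Cn+o(1).$$
The last step uses Lemma 4(b) at time $\sigma-1$, and Lemma 4(a) with (5.2) for the final increment. Letting $n\to\infty$, we see that at most $a\eta/\underline d$ of the mass escapes.

By Lemma 5, $Q_t=v^*t$ implies $Q_s=v^*s$ for all $s\le t$. The portmanteau theorem therefore gives
$$\liminf\int c\,d\omega^h\ge\kappa\,\omega(\mathbb R\times[0,1])\ge\kappa\Big(\int_\delta^Te^{-\rho t}\,\mathsf P(Q_t=v^*t,\ \|Y\|<R)\,dt-\frac{a\eta}{\underline d}\Big).$$
Sum over finitely many gaps. Let $\eta\to0$, then $\delta\to0$ and $R\to\infty$, and finally exhaust the gaps. With Step 2 and (3.2), this gives $\liminf h\alpha_h\mathcal I^h(q^h)\ge\mathcal H$, which settles regimes I and II. ∎

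**Proposition 2 (Attainment).** *Let $\alpha=\infty$, and take an admissible scenario with finite penalty. After adding independent randomisation at time zero, one can construct on its probability space strategies $q^h$ and stopping times $0=s_0<\dots<s_N$ such that:*

1. *$Y^h_k$ is known at time $s_k$;*
2. *$\max_k|s_k-t_k|+\|Q^h-Q\|\to0$ in probability, and $\mathsf E\|Y^h-Y\|\to0$;*
3. *$\limsup\mathcal I^h(q^h)$ is at most the penalty of the scenario.*

**Proof of Proposition 2.** By a diagonal argument, it suffices to obtain the penalty bound and convergence in probability up to arbitrarily small errors. Convergence in $L^1$ then follows from (3.3).

**Step 1: embedding.** Continue the scenario after $T$ using an independent Brownian motion. There, take $b=0$, and take $\lambda_t=\delta_{\bar v}$ if $\beta=0$ and $\lambda_t=\mu$ otherwise.

Let $\mathscr G_k$ contain the scenario's information at $s_k$ and the uniform variables used before step $k$. Draw $(\theta_k,v_k)$ from $q_k$ with a new independent uniform variable. Define $s_{k+1}$ and $\varepsilon_k$ by
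$$Q_{s_{k+1}}=Q_{s_k}+v_kh,\qquad \sqrt{v_kh}\,\varepsilon_k=M_{s_{k+1}}-M_{s_k}.$$
By the Dambis–Dubins–Schwarz theorem, $\varepsilon_k$ is standard normal and independent of $\mathscr G_k$ and the draw. So this is a strategy. Also $s_{k+1}-s_k\le Ch$.

Fix a large $R$. Nature *gives up*, meaning that it uses $q_k=\pi_k$ from then on, as soon as $|Y^h_k|+|Y_{s_k}|+Q^h_k>R$. All sums and maxima below stop when nature gives up.

In Steps 3 and 4 we choose the marginals $\lambda^h_k$ so that, for every $\psi\in C(K)$,
$$\max_k\Big|h\sum_{j<k}\psi(v_j)-\int_0^{t_k}\!\int\psi\,d\lambda_t\,dt\Big|\to0\quad\text{in probability}.\tag{5.4}$$
Since $Q_{s_k}=h\sum_{j<k}v_j$, the choice $\psi(v)=v$ gives $\max_k|s_k-t_k|\to0$. The estimate (5.2) then gives $\max_k|Q^h_k-Q_{t_k}|\to0$.

**Step 2: the drift.** For a bounded process $z$, put $b^z_t=\int m_v(t,Y_t+vz_t)\lambda_t(dv)$. Let
$$I_v(t,y,z)=H(\nu_v^{t,y+vz}|\nu_v^{t,y})=z\,\partial_zg_v-g_v\le Cz^2.$$

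In regime I we have $b=b^0$. Take $q_k(\cdot|v)=\nu_v^{t_k,Y^h_k}$, which has no drift entropy. Then (5.4) and the inequalities of Doob and Gronwall give $\max_k|Y^h_k-Y_{t_k}|\to0$.

In the other regimes, $b_t$ lies in the closure of the range of the nondecreasing map $z\mapsto b^z_t$. This follows from (5.1) or from $G<\infty$. Let $z_t$ be the maximiser nearest to zero of $b_tz-\int g_v(t,Y_t,z)\,d\lambda_t$ over $|z|\le n$. Then $b^z_t$ lies between $b^0_t$ and $b_t$, it tends to $b_t$ as $n\to\infty$, and $\int I_v\,d\lambda_t\le G$.

Now average $z$ over a short past interval. This gives a bounded, continuous, adapted $z$ for which $\mathsf E\int|b^z-b|^2dt$ is arbitrarily small. In regime II, the quantity $\mathsf E\int e^{-\rho t}\int I_v\,d\lambda_t\,dt$ exceeds the $G$ term of $\mathcal H$ by arbitrarily little. Take
$$q_k(\cdot|v)=\nu_v^{t_k,\,Y_{s_k}+vz_{s_k}}.$$
By (5.4) and Doob's inequality, $\max_k|Y^h_k-Y^z_{t_k}|\to0$, where $Y^z=M+\int b^z\,dt$.

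To bound the drift entropy, we use
$$H(\nu_v^{t,y+vz}|\nu_v^{t,y'})=I_v+\frac{y-y'}v\big(m_v(t,y+vz)-m_v(t,y)\big)+H(\nu_v^{t,y}|\nu_v^{t,y'}).$$
The variance bound in (2.1) gives $(m_v(t,y+vz)-m_v(t,y))^2\le CI_v$. So for any $\eta>0$ the right side is at most $(1+\eta)I_v+C_\eta|y-y'|^2$.

The total drift entropy is therefore $O(1/h)$, which is negligible in regimes III–V. In regime II, apply bounded convergence, choosing first $\eta$ and then $z$. This bounds the limiting drift penalty by the $G$ term of $\mathcal H/\gamma$ plus an arbitrarily small error.

These convergences also show that the probability of reaching the level $R$ is asymptotically small when $R$ is large.

**Step 3: the variance when $\beta>0$.** Let $\eta=\eta_h\ge\sqrt h$ tend to zero so slowly that $h\log\inf_{v\in K}\mu(B_\eta(v))\to0$. With $\lambda_s=\mu$ for $s<0$, put
$$\hat\lambda_t=\frac1\eta\int_{t-\eta}^t\int\mu(\cdot\,|B_\eta(v))\,\lambda_s(dv)\,ds,\qquad \hat v_t=\int v\,d\hat\lambda_t,\qquad \Gamma_t=\int_0^t\frac{dQ_s}{\hat v_s}.$$
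Take $\lambda^h_k=\hat\lambda_{s_k}$. By Lebesgue's differentiation theorem, $\hat\lambda_t\to\lambda_t$ and $\dot\Gamma_t\to1$ a.e. Since $\hat\lambda$ is $C/\eta$-Lipschitz in total variation,
$$\Gamma_{s_{k+1}}-\Gamma_{s_k}=hv_k/\hat v_{s_k}+O(h^2/\eta).$$
The leading term has conditional mean $h$. Doob's inequality gives, uniformly in $k$ and in probability,
$$\Gamma_{s_k}-t_k\to0,\qquad h\sum_{j<k}\psi(v_j)-\int_0^{s_k}\!\int\psi\,d\hat\lambda_t\,d\Gamma_t\to0.$$
This proves (5.4). Since $hH(\lambda^h_k|\mu)\to0$ uniformly, (2.3) gives
$$\limsup h^2\,\mathsf E\sum_ke^{-\rho t_k}H(\lambda^h_k|\mu_k)\le\mathcal D<\infty.$$
This settles regimes IV and V.

**Step 4: the variance when $\beta=0$.** Lemma 5 applies. Choose finitely many gaps such that the scenario uses any other gap with small probability. On that event nature gives up at once.

On $\{\tau=0\}$, nature runs stage (i) and then stage (iv) below. On $\{\tau>0\}$, which occurs only in regimes II and III, it runs stages (ii), (iii) and (iv). In all cases the construction ends at $k=N$.

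*(i) Immediate choice.* For $k<n_0$, take $\lambda^h_k=\mu(\cdot\,|B_{1/n_0}(\bar v))$. We have $D(t_k,Q^h_k,v)/h\le C\sum_{j<k}(1+x_j^2)$. So for fixed $n_0$, the expected variance entropy of these steps is bounded in $h$.

Let $n_0\to\infty$ so slowly that this entropy is $o(\alpha_h)$ and $hn_0\to0$. Then $r_{n_0}\to\bar v$ in probability, and Laplace's method gives $\mu_{n_0}\to\delta_{\bar v}$.

*(ii) Suspension.* Fix $\delta\in(0,1)$ and let $n_h=\lceil\log^2(1/h)\rceil$. Nature plays the moves of Lemma 3 in succession. At the start of each move it sets $l=L^h_k$, and it runs the ideal chain from $l$ with increments $Z_j$. It uses that chain's controls in
$$\lambda^h_j=p_j\mu_j^++(1-p_j)\mu_j^-.$$
The variance entropy is then exactly $c(L^h_j,p_j)$. The stage ends with the first move that finishes at some $s_k\ge\tau$. During this stage nature also gives up if $|L^h_k|>n_h$.

This last event has vanishing probability. By Lemma 4(a), the increments of $L^h$ have a uniformly bounded conditional exponential moment. By Lemma 4(c), they have an inward drift when a move starts at $|l|>l_1$. So for a small $c_2>0$, each move raises the conditional mean of $e^{c_2|L^h|}$ by at most $C$. Moves have bounded length, so the probability in question is at most $CNe^{-c_2n_h/2}\to0$.

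For $k\ge n_h^2$ we have $|L^h_k|/k\le1/n_h$. Lemma 4(a,b) gives, uniformly over such $k$,
$$r_k\to v^*,\qquad \mu_k^\pm\to\delta_{v^\pm},\qquad \mathsf E\big[|L^h_{k+1}-L^h_k-Z_k|^2\mid\mathscr G_k\big]\to0.\tag{5.5}$$
Thus the $v_j$ concentrate on $\{v^-,v^+\}$, and by (5.2) their running mean is $v^*$. This proves (5.4) during the stage and shows that it ends at time $\tau+o(1)$.

Consider a move that starts at some $k\ge n_h^2$. If it is interrupted, complete it fictitiously with ideal increments. This only adds nonnegative costs. By (5.5), replacing the ideal chain by $L^h$ changes the left side of (4.3) by $o(1)(1+|l|)$. So for small $h$, (4.3) holds for $L^h$ with right side zero.

Multiply each such inequality by the discount factor at the start of its move, and sum. These factors are nonincreasing, so the quadratic terms sum to at least $-2n_h^2/\underline d$. The earlier moves cost $O(n_h^3)$ in total. Hence
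$$\limsup h\,\mathsf E\sum_{\text{stage (ii)}}e^{-\rho t_k}c(L^h_k,p_k)\le\mathsf E\Big[(\kappa+\delta)\int_0^\tau e^{-\rho t}dt\Big],\tag{5.6}$$
where the expectation is restricted to the retained gaps.

*(iii) Release.* Now $\bar v=v^\pm$ is known. Take $\lambda^h_k=\mu_k^\pm$ for $n_h^2$ steps. The expected variance entropy is $O(n_h^4)$. By Lemma 4(a,c), $\pm L^h\to\infty$ in probability at the end of these steps. Since $\tau>0$, we still have $r_k\to v^*$. Lemma 4(b) therefore gives $\mu_k\to\delta_{\bar v}$.

*(iv) Continuation.* Take $\lambda^h_k=\mu_k$, which has no variance entropy. We must show that $\chi_k=\int|v-\bar v|\,\mu_k(dv)$ stays small.

Let $\varphi_k$ and $\varphi^q_k$ be the conditional densities of $x_k$ under $\pi_k$ and $q_k$. Let $\Pi_k$ be the product of $(\varphi_j/\varphi^q_j)(x_j)$ over the steps $j<k$ of this stage. By Bayes' rule, $\Pi_k$ and $\chi_k\Pi_k$ are nonnegative martingales. Since $\chi\to0$ at the start of the stage, $\max_k\chi_k\Pi_k\to0$ in probability.

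The two densities mix over the same law of $v$, and
$$H\big(\mathsf N(\theta\sqrt h,v)\,\big|\,\mathsf N(\theta'\sqrt h,v)\big)=\frac{h(\theta-\theta')^2}{2v}.$$
Convexity gives $H(\varphi^q_k|\varphi_k)\le Ch$. So the submartingale $-\log\Pi_k$ has bounded mean. Its negative part has mean at most $\mathsf E\Pi_k=1$. By Doob's inequality, $\max_k1/\Pi_k$ is tight. Hence $\max_k\chi_k\to0$, which completes the proof of (5.4).

Stages (i) and (iii) have entropy $o(\alpha_h)$. In regime II, (5.6) gives the $\kappa$ term of $\mathcal H/\gamma$, up to $\delta T/\gamma$. In regime III it shows that stage (ii) has entropy $O(1/h)=o(\alpha_h)$. ∎

**Proof of Theorem 1.** Lemma 1 and Proposition 2 give $\liminf\mathcal E^h[\xi]\ge\mathsf E^{\mathsf P}\xi-\mathcal I(\mathsf P)$ whenever $\mathcal I(\mathsf P)<\infty$.

Conversely, let $q^h$ be optimal in Lemma 1. Comparing it with the strategy $q_k=\pi_k$ and using (3.3), we get $\mathcal I^h(q^h)\le C(1+\mathcal I^h(q^h))^{1/2}$. So the penalties are bounded. Proposition 1 and uniform integrability then yield a law $\mathsf P$ with $\limsup\mathcal E^h[\xi]\le\mathsf E^{\mathsf P}\xi-\mathcal I(\mathsf P)$. ∎

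It remains to treat bounded ambiguity aversion. Consider the auxiliary model in which $v\sim\mu$ and the observations are independent $\mathsf N(0,v)$ given $v$. Write $\mu^0_n$ for its posteriors. For $F\in C(K)$, let $\mathcal K^n_\alpha[F]$ be the value of the $n$-step recursion (3.1) in this model, with coefficient $\alpha$, no discounting, and terminal value $\int F\,d\mu^0_n$. For $\alpha=0$, use the ordinary expectation. By Jensen's inequality, $\mathcal K^n_\alpha[F]$ increases with $n$ to a finite limit $\mathcal K_\alpha[F]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha<\infty$. Let $\xi:\Omega\to\mathbb R$ be bounded and continuous, and put $F(v)=\mathsf E^{\mathsf P_v}\xi$. Then*
$$\mathcal E^h[\xi(Y^h,Q^h)]\to\mathcal K_\alpha[F].$$
*The limit equals $\int F\,d\mu$ if $\alpha=0$ or $F$ is constant on $K$. Otherwise it is strictly larger.*

**Proof of Theorem 2.** Let $\xi_n$ be the Bayesian conditional expectation of $\xi(Y^h,Q^h)$ given $x_0,\dots,x_{n-1}$. As $h\to0$, it converges boundedly and locally uniformly to $\int F\,d\mu_n^0$. Backward induction gives $\mathcal E^h[\xi_n]\to\mathcal K^n_\alpha[F]$. If $q^h$ is optimal for $\xi$, Jensen's inequality and Lemma 1 give
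$$0\le\mathcal E^h[\xi]-\mathcal E^h[\xi_n]\le\mathsf E^{q^h}[\xi-\xi_n].$$

The total expected entropy of $q^h$ is bounded, because $\xi$ and $\alpha_h$ are bounded. Apply Proposition 1 with the coefficient $h^{-1/2}$ in place of $\alpha_h$. It shows that every limit law is a mixture of the $\mathsf P_v$. Extending $F$ to a bounded continuous function on $\mathbb R$, we obtain $\mathsf E^{q^h}[\xi-F(Q^h_N/T)]\to0$.

Under the Bayesian law, martingale convergence gives
$$\lim_n\limsup_h\mathsf E\big|F(Q^h_N/T)-\xi_n\big|=0.$$
The law of the data under $q^h$ has bounded entropy relative to the Bayesian law. An event of Bayesian probability $\eta$ therefore has $q^h$-probability at most $C/\log(1/\eta)$. So the same limit holds under $q^h$, and convergence follows.

Finally, let $\alpha>0$ and suppose that $\mathcal K^1_\alpha[F]=\int F\,d\mu$. Put $\hat F=\int F\,d\mu^0_1$. Equality in Jensen's inequality makes $\mathsf E[\hat F|v]$ constant, so
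$$\operatorname{Var}\hat F=\operatorname{Cov}\big(F(v),\mathsf E[\hat F|v]\big)=0.$$
Thus $\int(F(v)-\int F\,d\mu)\,\mathsf n_v(x)\,\mu(dv)=0$ for all $x$. Taking Fourier transforms and using uniqueness of Laplace transforms, we find that $F$ is constant on $K$. ∎

## 6 Convergence of the value function

A continuous-time policy is a right-continuous process $A=A^+-A^-$ of bounded variation, adapted to the coordinate filtration, with $A_{0-}=0$. Since $Q$ is the quadratic variation of $Y$, such a policy uses only observed information. Its cost is
$$\xi_A=\int_0^Te^{-\rho t}f(X_0+Y_t+A_t)\,dt+\int_{[0,T]}e^{-\rho t}\big(\ell\,dA^+_t+u\,dA^-_t\big).$$
Write $J(\mathsf P)=\inf_A\mathsf E^{\mathsf P}\xi_A$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha=\infty$. Let $f\ge0$ be convex and Lipschitz with $f(0)=0$. Then*
$$\lim_{h\to0}V^h=V:=\inf_A\sup_{\mathcal I(\mathsf P)<\infty}\big\{\mathsf E^{\mathsf P}\xi_A-\mathcal I(\mathsf P)\big\}=\sup_{\mathcal I(\mathsf P)<\infty}\big\{J(\mathsf P)-\mathcal I(\mathsf P)\big\}.$$

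**Proof of Theorem 3.** Call a policy *elementary* if it acts at finitely many fixed dates before $T$, by amounts that are bounded continuous functions of the past path. Elementary policies form a convex set. Let $\overline V$ be the first expression for $V$ with the infimum restricted to them, and let $\underline V$ be the second expression. Clearly $\underline V\le V\le\overline V$.

**Step 1: $\underline V=\overline V$.** Fix $\mathsf P$ with $\mathcal I(\mathsf P)<\infty$. Take any policy of finite expected cost, allowing the augmented filtration and independent randomisation. The randomisation can be removed by conditioning on it.

Replace the policy by the one that equals $A_{(i-1)\eta}$ on $[i\eta,(i+1)\eta)$ and is zero on $[0,\eta)$. This only postpones and nets adjustments. It changes the holding cost by at most $C\eta$ times the total variation of $A$. Now approximate the finitely many jumps in $L^1(\mathsf P)$ by bounded continuous functions. It follows that $J(\mathsf P)$ is the infimum over elementary policies, and also over the larger class just described.

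Propositions 1 and 2 and a diagonal argument show that $\mathcal I$ has compact sublevel sets. With (3.3), they give $\mathsf E^{\mathsf P}\|Y\|^2\le C(1+\mathcal I(\mathsf P))$. They also show that $\mathcal I$ is convex, because nature may toss a coin at time zero to choose between two strategies.

So for elementary $A$, the map $\mathsf P\mapsto\mathsf E^{\mathsf P}\xi_A-\mathcal I(\mathsf P)$ is concave with compact superlevel sets. It is convex in $A$. At any level below $\overline V$, finite-dimensional separation shows that these superlevel sets have the finite intersection property. They therefore have a common point, and $\underline V\ge\overline V$.

**Step 2: $\limsup V^h\le\overline V$.** Take an elementary $A$ and carry out each adjustment at the next review date. The discrete cost differs from $\xi_A(Y^h,Q^h)$ by at most
$$C\Big(h+h\|Y^h\|+\sqrt h\max_k|x_k|\Big).$$
It has linear growth uniformly in $h$, so nature's optimal strategies have bounded penalties. Proposition 1 and (5.2) give $\limsup V^h\le\mathcal E[\xi_A]$.

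**Step 3: $\liminf V^h\ge\underline V$.** Take an admissible scenario with law $\mathsf P$ and finite penalty, and the strategies $q^h$ of Proposition 2. For every discrete policy $A$, Lemma 1 gives
$$\mathcal E^h[\xi^h_A]\ge\mathsf E\xi^h_A-\mathcal I^h(q^h).$$

Truncate $A_k$ to $[-R,R]$. No adjustment increases. Since $f$ is minimal at zero, the holding cost rises by at most $C(|X_0|+\|Y^h\|-R)^+$.

Next carry out the $k$th adjustment at time $s_k$, and cease to act once $|s_k-t_k|>\eta$. This is a bounded randomised policy $A'$ for the scenario. Its adjustment cost is at most $e^{\rho\eta}$ times the discrete one. On the event $\max_k|s_k-t_k|\le\eta$, its $L^1(dt)$ distance from the truncated policy is at most $\eta\sum_k|\Delta A_k|$. The complementary event has vanishing probability, and on it the holding cost is at most $C(1+R+\|Y\|)$. Thus, uniformly in $A$,
$$J(\mathsf P)\le\mathsf E\xi_{A'}\le(1+C\eta)\,\mathsf E\xi^h_A+C\,\mathsf E\big(|X_0|+\|Y^h\|-R\big)^++o(1).$$
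Let $h\to0$, then $\eta\to0$ and $R\to\infty$. Taking the supremum over scenarios gives $\liminf V^h\ge\underline V$. ∎

Step 2 also shows that an elementary policy that is nearly optimal in the limit is nearly optimal for all small $h$.

## 7 Comparative statics

### 7.1 Known variance

Let $K=\{1\}$ and assume (G). The posterior variance of the drift is $S_t=S_0/(1+S_0t)$, and the penalty in regime II is
$$\mathsf E\int_0^Te^{-\rho t}\,\frac{\big(b_t-m_1(t,Y_t)\big)^2}{2\gamma S_t}\,dt.$$
This is the dual form of the quadratic term $\gamma S_tz^2/2$ in the driver of Archankul and Thijssen (2025). Theorem 3 thus derives their criterion from discrete time, for an arithmetic Brownian flow and without confining beliefs to an interval. Under (B), regimes III–V give instead the interval drift ambiguity of Chen and Epstein (2002).

### 7.2 Known drift

When $\alpha=\infty$, the limit depends on $\mu$ only through its support. A doubt of arbitrarily small prior probability therefore has its full effect.

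**Corollary 1.** *In Theorem 3, suppose that the drift is known. Then $V=J(\mathsf P_{\max K})$, the classical singular control value at the largest variance.*

**Proof of Corollary 1.** The law $\mathsf P_{\max K}$ has zero penalty. In any scenario of finite penalty, $b$ equals the known drift. Add $\int(\max K-\dot Q)^{1/2}dW'$ to $Y$, where $W'$ is an independent Brownian motion. The resulting flow, with its quadratic variation, has law $\mathsf P_{\max K}$. Apply an elementary policy to it and average that policy over $W'$. Jensen's inequality gives $J(\mathsf P)\le J(\mathsf P_{\max K})$. ∎

### 7.3 The support of the prior

The option to suspend learning can be strictly valuable at every $\gamma>0$.

**Corollary 2.** *Suppose that the drift is known to be zero. In regimes II and III, $\mathcal E[\sin Y_T]=0$ if $K$ is an interval or a point, and $\mathcal E[\sin Y_T]>0$ otherwise.*

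**Proof of Corollary 2.** If there is no gap, Lemma 5 shows that $Y_T$ is a mixture of centred normal variables.

If there is a gap, take $\tau=\delta$. Choose $\bar v=v^-$ when $\sin Y_\delta>0$, and $\bar v=v^+$ otherwise. Then
$$\mathsf E\sin Y_T=\tfrac12\big(e^{-v^-(T-\delta)/2}-e^{-v^+(T-\delta)/2}\big)\,\mathsf E|\sin Y_\delta|.$$
This is positive and of order $\sqrt\delta$, while the penalty is $O(\delta)$. ∎

So removing intermediate variances from the prior can strictly raise the ambiguity premium. Under maxmin preferences, removing models never raises the evaluation of a cost.

## 8 Conclusion

For an arithmetic Brownian flow with priors as in Assumption 1, we have found the continuous-time limits of recursive smooth ambiguity with constant absolute ambiguity aversion. Bayesian expectation, the Hansen–Sargent criterion, drift maxmin and $G$-expectation all arise from one discrete model at different scales. Ambiguity about volatility survives even when preferences are not rescaled. At the Hansen–Sargent scale it produces an optimal stopping problem whenever the support of the variance prior has a gap.

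Our control result concerns values and nearly optimal policies when $\alpha_h\to\infty$. We have not proved convergence of the control barriers, and their shape while learning is suspended remains open.
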